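# A sharp threshold on the barrier update for kernel-based interior-point algorithms in symmetric cone optimization with arbitrary scalings

Claude

*Autonomous unpublished manuscript*

**MSC 2010 Classifications:** Primary 90C51, 90C25; Secondary 90C22, 90C60.

**Keywords and phrases:** Symmetric cone optimization, Interior-point methods, Kernel functions, Monteiro–Zhang family, Iteration lower bounds.

**Abstract** Guerdouh and Chikouche obtained an $\mathcal O(\sqrt r\log r\log\frac r\epsilon)$ large-update bound for symmetric cone optimization (SCO) from a hyperbolic kernel function (KF) and the Nesterov–Todd scaling. We study how far such bounds extend to the whole family of scaled Newton systems. Call a kernel-based method robust if its Newton systems are uniquely solvable whichever scalings are used. For a fixed update parameter $\theta>8/9$, large rank $r$ and small $\epsilon$, we prove that every robust method needs $\Omega(r\log\frac r\epsilon)$ iterations. This holds for every KF, every threshold parameter and every deterministic step-size rule computed from the iterates and directions. For unrestricted step sizes we obtain $\Omega(r)$ on one explicit problem. The order $r\log\frac r\epsilon$ is attained. The value $8/9$ is sharp, since for each fixed $\theta<8/9$ some robust method needs only $\mathcal O(\sqrt r\log\frac r\epsilon)$ iterations. For the hyperbolic KF with a fixed parameter and a threshold parameter at least $r$, the linear lower bound holds for every $\theta$.

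## 1 Introduction

An SCO problem asks for the minimum of a linear function on an affine section of a symmetric cone. Linear optimization (LO) and semidefinite optimization (SDO) are the main examples.

Outside LO, a primal-dual interior-point method (IPM) has to choose a scaling before it linearizes the centering condition. The possible choices form the Monteiro–Zhang family [11], which Schmieta and Alizadeh carried over to SCO [14, 15]. It contains the Nesterov–Todd (NT) direction [12] and the unscaled direction of Alizadeh, Haeberly and Overton (AHO) [2]. The unscaled system can be singular [17], but Monteiro and Zanjácomo [10] showed that this does not happen near the central path. Monteiro [9] proved that short-step methods for SDO keep their square-root complexity throughout the family.

Large-update methods based on KFs were developed by Peng, Roos and Terlaky [13] and by Bai, El Ghami and Roos [4]. Vieira [19] extended them to SCO. Guerdouh and Chikouche [8] introduced the hyperbolic KF

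$$\psi_p(t)=\frac{t^2-1}{2}-\frac1{\cosh^p(2)}\int_1^t\cosh^p\Big(\frac2x\Big)dx,\qquad p\ge1. \tag{1.1}$$

They state the Newton system for a general scaling, specialize to the NT scaling, and prove the bound $\mathcal O(p\,r^{(p+1)/(2p)}\log\frac r\epsilon)$ for every fixed $\theta\in(0,1)$. In view of [9], one may ask whether the specialization can be dropped, possibly after changing the KF or the step size.

We show that the answer changes at $\theta=8/9$, which lies between the two values $0.7$ and $0.99$ tested in [8]. Table 1 summarizes the results. Robust methods are defined in Definition 2.2, which requires deterministic step sizes computed from the iterates and directions. The lower bounds do not restrict a method that is only required to work with the NT scaling.

**Table 1:** Iteration counts of robust methods for fixed $\theta$, large $r$ and small $\epsilon$.

| Update | KF and threshold $\tau$ | Iterations | Result |
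|---|---|---|---|
| $\theta>8/9$ | arbitrary, may depend on $r$ | $\Omega(r\log\frac r\epsilon)$ | Theorem 4.4 |
| any $\theta$ | (1.1) with fixed $p$, and $\tau\ge r$ | $\Omega(r\log\frac r\epsilon)$ | Theorem 4.5 |
| any $\theta$ | (5.1) | $\mathcal O(r\log\frac r\epsilon)$ | Theorem 5.1 |
| $\theta<8/9$ | (5.2) | $\mathcal O(\sqrt r\log\frac r\epsilon)$ | Theorem 5.2 |

Earlier iteration lower bounds include the $\Omega(n^{1/3})$ bound of Todd and Ye [18] for long-step methods in LO with $n$ variables. Deza, Nematollahi and Terlaky [5] came close to $\sqrt n$ by repeating constraints, a device that we also use. Allamigeon et al. [3] excluded strong polynomiality by means of very large coefficients. All these results are compatible with a square-root cost per digit of accuracy. To our knowledge, neither a linear lower bound valid for all KFs nor a transition in $\theta$ has been shown for the Monteiro–Zhang family. These are the contribution of the paper; the solvability estimates of Section 3 are tools for proving them.

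Section 2 fixes the notation and the algorithm. Section 3 studies the scaled Newton system and constructs the hard problems. The lower bounds are proved in Section 4, and their sharpness in Section 5. Section 6 lists what remains open.

## 2 Preliminaries

### 2.1 Euclidean Jordan algebra

We follow [7]. Let $\mathcal J$ be a Euclidean Jordan algebra of rank $r$, with identity $e$, cone of squares $\mathcal K$, inner product $\langle a,b\rangle=\operatorname{tr}(a\circ b)$ and associated norm. Write $L(a)b=a\circ b$ and $P(a)=2L(a)^2-L(a^2)$. Scalar functions act on $a$ through its eigenvalues $\lambda_i(a)$. The trace of a linear operator is denoted by $\operatorname{Tr}$.

On the Peirce space $(i,j)$ of $a$, the operators $L(a)$ and $L(a^2)$ act as $(\lambda_i+\lambda_j)/2$ and $(\lambda_i^2+\lambda_j^2)/2$. Hence $\|a\circ b\|\le\|a\|\|b\|$ and

$$0\preceq L(a^2)-L(a)^2\preceq\tfrac14\big(\lambda_{\max}(a)-\lambda_{\min}(a)\big)^2I. \tag{2.1}$$

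If $\mathcal J$ is simple, its off-diagonal Peirce spaces have a common dimension $k$, where $k=0$ if $r=1$. Summing over the Peirce spaces shows that $\operatorname{Tr}L(a)$ is a positive multiple of $\operatorname{tr}a$. It also gives, after polarization,

$$\operatorname{Tr}\big(L(a)L(b)\big)=c_{\mathcal J}\langle a,b\rangle+\tfrac k4\operatorname{tr}a\operatorname{tr}b,\qquad c_{\mathcal J}=1+\tfrac{k(r-2)}4>0. \tag{2.2}$$

Put $a\,\square\,b=L(a\circ b)+[L(a),L(b)]$. The commutator is a skew-adjoint derivation. For $Q=P(u)$ with $u\in\mathring{\mathcal K}$, polarizing the fundamental formula $P(Qa)=QP(a)Q$ gives

$$(Qa)\,\square\,(Q^{-1}b)=Q\,(a\,\square\,b)\,Q^{-1}. \tag{2.3}$$

**Lemma 2.1.** *Let the eigenvalues of $a$ and $b$ lie in an interval $\mathcal I\subset(0,\infty)$, and let $c=P(a)^{1/2}b$.*

*(i) $\operatorname{tr}c=\operatorname{tr}(a\circ b)$ and $\|c\|\le\|a\circ b\|$.*

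*(ii) The eigenvalues of $c^{1/2}$ lie in $\mathcal I$. If $f\circ\exp$ is convex on $\log\mathcal I$, then $\operatorname{tr}f(c^{1/2})\le\frac12(\operatorname{tr}f(a)+\operatorname{tr}f(b))$.*

*(iii) If $f''\le H$ on $\mathcal I$, then $\operatorname{tr}f(b)\le\operatorname{tr}f(a)+\langle f'(a),b-a\rangle+\frac H2\|b-a\|^2$.*

*Proof.* We have $\operatorname{tr}c=\langle a,b\rangle$ and $\|c\|^2=\langle b,P(a)b\rangle$. Since $P(a)\preceq L(a)^2$ by (2.1), item (i) follows.

With eigenvalues in decreasing order, $\log\lambda(c)$ is majorized by $\log\lambda(a)+\log\lambda(b)$; see [16], and also [19]. This gives (ii).

For (iii), let $\{c_i\}$ and $\{c_j'\}$ be Jordan frames of $a$ and $b$. Multiply the scalar inequality for $\lambda_i(a),\lambda_j(b)$ by $\langle c_i,c_j'\rangle\ge0$ and sum over $i,j$. □

### 2.2 Primal-dual IPM for SCO with arbitrary scalings

As in [8], the starting point $x=s=e$ is feasible. A problem is then determined by the null space $\mathcal L$ of its constraint map. Its feasible pairs are

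$$x\in(e+\mathcal L)\cap\mathcal K,\qquad s\in(e+\mathcal L^\perp)\cap\mathcal K,$$

and the duality gap is $\langle x,s\rangle$.

A *KF* is a differentiable, strictly convex function $\psi:(0,\infty)\to[0,\infty)$ with $\psi(1)=0$. We put $\Psi(v)=\operatorname{tr}\psi(v)$. For a strictly feasible pair and $\mu>0$, let $w\in\mathring{\mathcal K}$ be the NT point, defined by $P(w)s=x$. Set

$$v=\frac{P(w)^{-1/2}x}{\sqrt\mu}=\frac{P(w)^{1/2}s}{\sqrt\mu},\qquad g=\psi'(v),\qquad h=-\sqrt\mu\,P(w)^{1/2}g.$$

The Newton system with scaling $u\in\mathring{\mathcal K}$ is

$$\begin{cases}\Delta x\in\mathcal L,\qquad\Delta s\in\mathcal L^\perp,\\ P(u)\Delta x\circ P(u)^{-1}s+P(u)x\circ P(u)^{-1}\Delta s=P(u)h\circ P(u)^{-1}s.\end{cases} \tag{2.4}$$

We write

$$d_x=\frac{P(w)^{-1/2}\Delta x}{\sqrt\mu},\qquad d_s=\frac{P(w)^{1/2}\Delta s}{\sqrt\mu},\qquad d=d_x+d_s,$$

so that $\langle d_x,d_s\rangle=0$.

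For the logarithmic KF $\psi_c(t)=\frac{t^2-1}2-\log t$ we have $h=\mu s^{-1}-x$, and (2.4) is system (2.3) of [8]. For $u=w^{-1/2}$, the last equation becomes $d=-\psi'(v)$, the kernel direction of [8]. After a strictly feasible step of size $\alpha$, the element $v_+^2$ has the same eigenvalues as $P(v+\alpha d_x)^{1/2}(v+\alpha d_s)$; see [19] or [8, Lemma 4.3].

**Algorithm 1:** Kernel-based algorithm with arbitrary scalings

```
Input: a KF ψ, a threshold τ > 0, an update θ in (0,1), an accuracy ε in (0, r/2]
x := e;  s := e;  μ := 1
while rμ ≥ ε do                                   (outer iteration)
    μ := (1 − θ)μ
    while Ψ(v) > τ do                             (inner iteration)
        take a scaling u and solve (2.4)
        choose α > 0 that preserves strict feasibility
        x := x + αΔx;  s := s + αΔs
```

We count inner iterations. Multiplying $\psi$ and $\tau$ by the same constant only rescales the directions, so the convention $\tau\ge1$ of [8] is immaterial. Each update of $\mu$ multiplies $v$ by

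$$\beta=(1-\theta)^{-1/2}.$$

Note that $\theta>8/9$ if and only if $\beta>3$.

**Definition 2.2.** A strictly feasible pair is *regular* if (2.4) has a unique solution for every $u$. This does not depend on $\psi$ or $\mu$.

A *method* for rank $r$ consists of $\psi$, $\tau$, $\theta$ and a step-size rule. These may depend on $r$, but not on $\epsilon$. The rule is any deterministic function of the present and past values of $\mu,x,s,\Delta x,\Delta s$.

A method is *robust* if, on every problem of rank $r$ and for every choice of scalings, each system (2.4) that it meets has a unique solution.

The default step of [8], exact line search, backtracking and fraction-to-the-boundary steps are all rules in this sense.

## 3 The scaled Newton system and its properties

### 3.1 An estimate valid for all scalings

The next lemma is a Jordan-algebraic form of an idea used for SDO in [9, 10]: the square of an operator similar to a skew-adjoint one has nonpositive trace. Put $\kappa(v)=\lambda_{\max}(v)/\lambda_{\min}(v)$.

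**Lemma 3.1.** *For every $u$, every solution of (2.4) satisfies*

$$\langle v,d+g\rangle=0,\qquad\|v\circ(d+g)\|\le\tfrac12\big(\lambda_{\max}(v)-\lambda_{\min}(v)\big)\|d\|. \tag{3.1}$$

*If $\chi:=(\kappa(v)-1)/2<1$, then the pair is regular, and*

$$\|d\|\le\frac{\|g\|}{1-\chi},\qquad-\langle g,d\rangle\ge\sqrt{1-\chi^2}\,\|g\|\|d\|. \tag{3.2}$$

*Proof.* Put $m=v\circ(d+g)$, $q=d_x-d_s$ and $D=[L(q),L(v)]$. Since $L(g)$ and $L(v)$ commute,

$$M:=(d_x+g)\,\square\,v+v\,\square\,d_s=L(m)+D.$$

Apply (2.3) with $P(w)^{1/2}$ and then with $P(u)$. This shows that $\mu M$ is similar to

$$P(u)(\Delta x-h)\,\square\,P(u)^{-1}s+P(u)x\,\square\,P(u)^{-1}\Delta s.$$

By (2.4), this operator is skew-adjoint. All operators involved preserve the simple ideals of $\mathcal J$. On each ideal we therefore have $\operatorname{Tr}M=0$ and $\operatorname{Tr}M^2\le0$.

Work in one ideal. The first relation gives $\operatorname{tr}m=0$. Since $D$ is a skew-adjoint derivation, $\operatorname{tr}(Dq)=0$ and $[D,L(q)]=L(Dq)$. By (2.2),

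$$\operatorname{Tr}D^2=\operatorname{Tr}\big([D,L(q)]L(v)\big)=c_{\mathcal J}\langle Dq,v\rangle=-c_{\mathcal J}\big\langle(L(v^2)-L(v)^2)q,q\big\rangle.$$

Moreover, $\operatorname{Tr}M^2=c_{\mathcal J}\|m\|^2+\operatorname{Tr}D^2$. Hence $\|m\|^2\le\langle(L(v^2)-L(v)^2)q,q\rangle$. Summing over the ideals, and using (2.1) and $\|q\|=\|d\|$, we obtain (3.1).

It follows that $\|d+g\|\le\chi\|d\|$. The same argument applies to the homogeneous system, with $g=0$. If $\chi<1$, it forces $d=0$, and then $d_x=d_s=0$ by orthogonality. The system is square, so the pair is regular.

The first part of (3.2) follows from the triangle inequality. The second follows from $-2\langle g,d\rangle\ge\|g\|^2+(1-\chi^2)\|d\|^2$. □

### 3.2 A family of SDO problems

Let $\mathcal J$ be the algebra of real symmetric matrices of order $r\ge6$. The last equation of (2.4) now says that

$$U\big[(\Delta X-h)S+X\Delta S\big]U^{-1}\ \text{ is skew-symmetric}. \tag{3.3}$$

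Put $n=r-4$ and $\sigma=\sqrt n/2$. For real $\xi,z$, define

$$B=\begin{pmatrix}\xi&\sigma(z-1)\\ \sigma(z-1)&1\end{pmatrix},\qquad B'=\begin{pmatrix}1&-\sigma(z-1)\\-\sigma(z-1)&\xi\end{pmatrix},$$

$$X=B\oplus B\oplus zI_n,\qquad S=B'\oplus B'\oplus zI_n. \tag{3.4}$$

We regard these matrices as having two diagonal blocks of order $2$ and $n$ blocks of order $1$. At $\xi=z=1$ we have $X=S=I$. With $\ell=\xi-\sigma^2(z-1)^2$,

$$\Lambda:=XS=\ell I_4\oplus z^2I_n.$$

The matrices $X,S$ are positive definite exactly when $\ell>0$ and $z>0$. In that case

$$v=tI_4\oplus TI_n,\qquad t=\sqrt{\ell/\mu},\qquad T=z/\sqrt\mu.$$

Let $\mathcal X=\operatorname{span}\{\partial_\xi X,\partial_zX\}$ and $\mathcal S=\operatorname{span}\{\partial_\xi S,\partial_zS\}$. These fixed subspaces are orthogonal, because $\langle\partial_zX,\partial_zS\rangle=n-4\sigma^2=0$ and the other three products vanish trivially.

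**Lemma 3.2.** *Let $\mathcal X\subset\mathcal L\subset\mathcal S^\perp$. At a positive definite pair (3.4), system (2.4) has a solution that is independent of $u$ and $\mathcal L$. A step $\alpha$ along it leads to the pair (3.4) with*

$$z_+=(1-\delta)z,\qquad\ell_+=\ell-\alpha\mu\,t\psi'(t)-\frac n4\delta^2z^2,\qquad\text{where }\ \delta=\frac{\alpha\psi'(T)}{2T}. \tag{3.5}$$

*Proof.* The NT point is $\ell^{-1/2}(B\oplus B)\oplus I_n$, so

$$hS=-\mu\big(t\psi'(t)I_4\oplus T\psi'(T)I_n\big).$$

Take the direction tangent to the affine family (3.4) with

$$2z\Delta z=-\mu T\psi'(T),\qquad\Delta\xi-2\sigma^2(z-1)\Delta z=-\mu t\psi'(t).$$

Differentiating $XS=\Lambda$ gives $\Delta X\,S+X\Delta S=hS$. Thus (3.3) holds for every $U$. Substitution gives (3.5). □

The last term in the formula for $\ell_+$ is a loss of order $r\delta^2$ that falls on only four eigenvalues. We now show that one further direction in $\mathcal L$, which does not affect (3.5), makes a large ratio of eigenvalues fatal. Write $F_{ij}=e_ie_j^T+e_je_i^T$, where $e_i$ are the unit vectors.

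**Lemma 3.3.** *Let $i,j,k$ be the first indices of three different blocks, let $\gamma>0$, and let $\mathcal L=\mathcal X+\mathbb R(F_{ij}+\gamma F_{ik})$. Then $\mathcal L\subset\mathcal S^\perp$. A positive definite pair (3.4) is not regular if $\Lambda_{ii}=\Lambda_{jj}$ and*

$$q:=\frac{\Lambda_{kk}}{\Lambda_{ii}}>9+\frac{3(1-\omega)^2}{2\omega},\qquad\text{where }\ \omega=\frac{\gamma^2S_{kk}}{3S_{jj}}. \tag{3.6}$$

*Proof.* The added matrix has zero diagonal blocks, so it is orthogonal to $\mathcal S$.

Let $G$ be the block-diagonal upper triangular matrix with positive diagonal such that $G^TSG=I$. Then $X=G\Lambda G^T$, and $Ge_l=S_{ll}^{-1/2}e_l$ for $l=i,j,k$. Define

$$\Delta X=G\big(F_{ij}+\sqrt{3\omega}\,F_{ik}\big)G^T,\qquad\Delta S=\Lambda_{ii}^{-1}G^{-T}\Big(\omega F_{ij}-\tfrac13\sqrt{3\omega}\,F_{ik}\Big)G^{-1}.$$

The matrix $\Delta X$ is a nonzero multiple of $F_{ij}+\gamma F_{ik}$. The matrix $\Delta S$ is orthogonal to $\Delta X$ and has zero diagonal blocks. Hence $\Delta X\in\mathcal L$ and $\Delta S\in\mathcal L^\perp$.

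We have $\Delta X\,S+X\Delta S=GMG^{-1}$, where the only nonzero entries of $M$ are

$$M_{ij}=M_{ji}=1+\omega,\qquad M_{ik}=\tfrac23\sqrt{3\omega},\qquad M_{ki}=\big(1-\tfrac q3\big)\sqrt{3\omega}.$$

The submatrix on $\{i,j,k\}$ has characteristic polynomial

$$\lambda\Big(\lambda^2+2\omega\big(\tfrac q3-1\big)-(1+\omega)^2\Big).$$

By (3.6), its roots are $0$ and two nonzero purely imaginary numbers. So there is a real invertible $Q$ for which $Q(\Delta X\,S+X\Delta S)Q^{-1}$ is skew-symmetric. By polar decomposition, $Q$ may be replaced by $U=(Q^TQ)^{1/2}$. For this scaling, $(\Delta X,\Delta S)$ is a nonzero solution of the homogeneous system. □

## 4 Analysis of the algorithm: lower bounds

### 4.1 Unrestricted step sizes

Our first bound uses a single problem for each $r$. The step sizes may be chosen with full knowledge of that problem.

**Theorem 4.1.** *Let $\theta>8/9$, $r\ge6$ and $z_*=(9(1-\theta))^{1/3}<1$. Run Algorithm 1 on $\mathcal L=\mathcal X+\mathbb R(F_{13}+\sqrt3F_{15})$, with any KF, threshold, scalings and step sizes. Suppose that the first $K$ inner iterations start at regular pairs and reduce the duality gap from $r$ to at most $(r-4)z_*^2$. Then*

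$$K\ge\frac{(1-z_*)^2}{4}\,(r-4).$$

*Proof.* By regularity, the iterates follow (3.5). The gap is $4\ell+nz^2$, so $z$ eventually drops below $z_*$.

Consider an iteration that starts with $z_*<z\le1$. Lemma 3.3, with $\omega=z$, gives

$$\frac{T^2}{t^2}\le9+\frac{3(1-z)^2}{2z}\le\frac9z.$$

Since $\mu\le\beta^{-2}$, we have $T\ge\beta z>1$ and $t^2\ge\beta^2z^3/9>1$. So $\psi'(T)$ and $\psi'(t)$ are positive, and (3.5) yields

$$z_+<z,\qquad\ell_+\le\ell-\tfrac n4(z-z_+)^2.$$

Sum until $z\le z_*$ for the first time. Since $\ell$ starts at $1$ and stays positive, $\sum(z-z_+)^2\le4/n$. Also $\sum(z-z_+)\ge1-z_*$. The Cauchy–Schwarz inequality finishes the proof. □

For $\theta=0.99$, reaching the gap $(r-4)/5$ through regular pairs thus takes more than $(r-4)/14$ iterations.

### 4.2 The cost of repeated updates

For robust methods, a cost of this order recurs throughout the run. In this subsection and the next, a robust method is run on the problem $\mathcal L=\mathcal X$. By Lemma 3.2, its iterates follow (3.5) and do not depend on the scalings.

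**Lemma 4.2.** *Every inner iteration starts with $\frac13\le t/T\le3$.*

*Proof.* Suppose that some inner iteration starts with $T>3t$. Take $(i,j,k)=(1,3,5)$ in Lemma 3.3, and choose $\gamma$ so that $\omega=1$ at this pair. We obtain a problem and a scaling $u$ for which the system at this pair is singular.

Run the method on the new problem with the constant scaling $u$. By robustness, each direction is the one given by Lemma 3.2. By induction, the step-size rule receives the same data as before and returns the same steps. The method therefore reaches the singular system, a contradiction.

If $t>3T$, use $(i,j,k)=(5,6,1)$ instead. □

Let $\bar T>1$ be defined by $n\psi(\bar T)=\tau$. Every outer iteration ends with $T\le\bar T$. We assume from now on that

$$\epsilon\le r/\bar T^4. \tag{4.1}$$

For the KF (1.1) with $\tau=\mathcal O(r)$, we have $\bar T=\mathcal O(1)$ uniformly in $p$, because $\psi_p''\ge1$.

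**Lemma 4.3.** *Let $1<\beta_1<\beta$. There are $c,n_0>0$, depending only on $\beta$ and $\beta_1$, with the following property. Let $C\ge1$, $T_1\ge1$ and $n\ge n_0C$. Suppose that*

*(a) $-t\psi'(t)\le C\,T\psi'(T)$ at the start of each inner iteration with $T>T_1$;*

*(b) either $T_1=1$, or $T\ge T_1/\beta_1$ initially and at the end of each outer iteration.*

*Then the run has at least $c\,\frac nC\log\frac r\epsilon$ inner iterations.*

*Proof.* We may assume that the run is finite. Call an inner iteration *high* if it starts with $T>T_1$. In such an iteration $0<\delta<1$. By (3.5) and (a),

$$\frac{t_+^2}{T_+^2}(1-\delta)^2=\frac{t^2}{T^2}-2\delta\,\frac{t\psi'(t)}{T\psi'(T)}-\frac n4\delta^2\le\frac{t^2}{T^2}+2C\delta-\frac n4\delta^2.$$

Put $R=\min\{t^2/T^2,9\}$. By Lemma 4.2, $R=t^2/T^2$ at the start of the iteration. The left side above is at least $R_+-18\delta$. Hence

$$\frac n4\delta^2\le R-R_++20C\delta. \tag{4.2}$$

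In particular, $\delta^2\le116C/n$. Choose $n_0$ so that this forces $\delta\le\min\{\frac12,1-\beta_1^{-1}\}$.

If $T_1=1$, only high iterations decrease $T$, so $T\ge1/\beta_1$ throughout. Thus the second alternative of (b) holds in all cases.

Let $J$ be the number of outer iterations. Let $T^{(j)}$ be the value of $T$ at the end of the $j$th one, with $T^{(0)}=1$. Its inner iterations reduce $\log T$ by

$$Y_j=\log\big(\beta T^{(j-1)}/T^{(j)}\big).$$

Consider the maximal string of high iterations with which this outer iteration begins. Let $Y_j'\ge0$ be the reduction of $\log T$ along this string. We claim that

$$Y_j'\ge\eta Y_j,\qquad\text{where }\ \eta=1-\frac{\log\beta_1}{\log\beta}\in(0,1).$$

If the string exhausts the outer iteration, then $Y_j'=Y_j$. Otherwise it ends with $T\le T_1$, so

$$Y_j'\ge Y:=\log\big(\beta T^{(j-1)}/T_1\big)\ge\log(\beta/\beta_1)=\eta\log\beta.$$

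In that case $Y_j\le Y+\log\beta_1\le Y/\eta$, which proves the claim.

The stopping rule and (4.1) give $\beta^{2J}>r/\epsilon\ge\bar T^4$. Therefore

$$\sum_jY_j=J\log\beta-\log T^{(J)}\ge\tfrac12J\log\beta.$$

Let $\Sigma$ be the sum of $\delta$ over all the strings. Since $-\log(1-\delta)\le2\delta$, we get $\Sigma\ge\eta'J$, where $\eta'=\frac14\eta\log\beta$. Summing (4.2) along each string gives

$$\frac n4\sum\delta^2\le9J+20C\Sigma\le(9/\eta'+20)\,C\,\Sigma.$$

By the Cauchy–Schwarz inequality, the number of iterations is at least

$$\frac{\Sigma^2}{\sum\delta^2}\ge\frac{\eta'}{4(9/\eta'+20)}\cdot\frac{nJ}C.$$

Finally, $J>\log(r/\epsilon)/(2\log\beta)$. □

### 4.3 Iteration complexity

We can now prove the main lower bound.

**Theorem 4.4.** *For every $\theta>8/9$ there are $c,r_0>0$, depending only on $\theta$, such that the following holds. Every robust method with update parameter $\theta$ and rank $r\ge r_0$ takes at least*

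$$c\,r\log\frac r\epsilon$$

*inner iterations on the problem $\mathcal L=\mathcal X$, for every choice of scalings and every $\epsilon$ satisfying (4.1).*

*Proof.* Put

$$\beta_1=\sqrt{3\beta}\in(3,\beta),\qquad T_0=\inf\{y>0:\ n\psi(y)\le\tau\}<1,\qquad T_1=\max\{1,\beta_1T_0\}.$$

We have $T\ge T_0$ initially and at the end of each outer iteration. So condition (b) of Lemma 4.3 holds.

To verify (a), consider an inner iteration with $T>T_1$. There is nothing to prove if $t\ge1$, so let $t<1$. Lemma 4.2 gives $t>\beta_1T_0/3$, and hence $t-T_0\ge(1-3/\beta_1)t$. By convexity,

$$\psi(t)+|\psi'(t)|(t-T_0)\le\tau/n.$$

Consequently,

$$\psi(t)\le\frac\tau n,\qquad t|\psi'(t)|\le\frac{\tau}{n(1-3/\beta_1)}.$$

An inner iteration takes place only if $4\psi(t)+n\psi(T)>\tau$. For $n\ge8$, this gives $\psi(T)\ge\tau/(2n)$. Convexity also gives $T\psi'(T)\ge\psi(T)$. So (a) holds with $C=2/(1-3/\beta_1)$, which depends only on $\theta$. Lemma 4.3 now applies. □

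For a KF that does not become steeper with $r$, and a large threshold, no condition on $\theta$ is needed.

**Theorem 4.5.** *For every $\theta\in(0,1)$ there are $c,r_0>0$, depending only on $\theta$, such that the following holds. Consider a robust method with update parameter $\theta$ and $\tau\ge r$. Let $\Gamma\ge\max\{1,|\psi'(1/3)|\}$. If $r\ge r_0\Gamma$ and (4.1) holds, the method takes at least $c\,\frac r\Gamma\log\frac r\epsilon$ inner iterations on $\mathcal L=\mathcal X$. For the KF (1.1), one may take $\Gamma=54^p$.*

*Proof.* Use Lemma 4.3 with $T_1=1$ and $\beta_1=\sqrt\beta$. If an inner iteration starts with $t<1<T$, then $t>1/3$ by Lemma 4.2. Hence $t|\psi'(t)|\le\Gamma$ and $\psi(t)\le\Gamma$. For $r\ge8\Gamma$, it follows that

$$T\psi'(T)\ge\psi(T)>\frac{r-4\Gamma}{n}\ge\frac12.$$

So (a) holds with $C=2\Gamma$. Lastly, $|\psi_p'(1/3)|<(\cosh6/\cosh2)^p<54^p$. □

These bounds also apply when the robust method happens to use the NT scaling. Comparing them with [8, Theorem 4.9] shows that the method of [8], with $\tau=r$ and $r$ large, is not robust in either of these cases:

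- $p>1$ is fixed and $\theta$ is arbitrary;
- $p=\log r$ and $\theta>8/9$.

In both cases, any step-size rule that makes it robust loses the sublinear dependence on $r$.

**Remark 4.6.** Lemma 4.2 uses only constant scalings. A constant scaling $u$ amounts to the unscaled (AHO) system for the problem transformed by $P(u)$, started at the central pair $(u^2,u^{-2})$. So Theorems 4.4 and 4.5 apply to any method whose unscaled systems are uniquely solvable from every central start, provided that its step sizes are invariant under this transformation. The default step and exact line search are invariant.

The singular systems used so far have infinitely many solutions. With exact line search, there can be none.

**Proposition 4.7.** *Let $\theta>8/9$, and let $r$ be so large that $\beta(1-1/\sigma)>3$. Take any $\tau$ and any KF with $\psi(0+)=\infty$, and let the step-size rule minimize $\Psi$ along the direction. For small $\epsilon$, there are an SDO problem and a constant scaling for which the second Newton system has no solution.*

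*Proof.* Let $(\Delta X^1,\Delta S^1)$ be the first direction given by Lemma 3.2. Along it,

$$z=1-\delta,\qquad\ell=1-2\delta-\sigma^2\delta^2.$$

So $\delta<1/\sigma$ and $t<T$. At the minimizer we have $t\le1$, since otherwise $\Psi$ would still be decreasing. We also have $T>\beta(1-1/\sigma)>3$. Hence the second inner iteration starts with $q=T^2/t^2>9$ and $T>1$.

At this pair, take $G$ as in Lemma 3.3. For small $\eta>0$, put

$$E=-\frac{1-\delta}4I_4\oplus\frac{1+\sigma^2\delta}nI_n,\qquad Z=G\big(\gamma F_{13}+e_1e_5^T-3e_5e_1^T+\eta E\big)G^{-1},$$

where $\gamma^2=\frac{q-3}2-\frac{\eta^2}{2\ell}\operatorname{tr}(E^2\Lambda)$ and $\gamma>0$. Define

$$\begin{aligned}A_1&=ZX+XZ^T=\ell\,G\big(2\gamma F_{13}+(q-3)F_{15}\big)G^T+2\eta EX,\\ A_2&=SZ+Z^TS=G^{-T}\big(2\gamma F_{13}-2F_{15}\big)G^{-1}+2\eta ES.\end{aligned}$$

The choice of $\gamma$ gives $\langle A_1,A_2\rangle=0$. Both $\langle A_1,\Delta S^1\rangle$ and $\langle A_2,\Delta X^1\rangle$ are multiples of $\operatorname{tr}(E\,d\Lambda/d\delta)=0$. Thus, for $\mathcal L=\operatorname{span}\{\Delta X^1,A_1\}$, we have $\Delta S^1,A_2\in\mathcal L^\perp$. The initial pair is regular by Lemma 3.1, so the first step on this problem is the one above for every scaling.

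The matrix $G^{-1}ZG$ is diagonal apart from its submatrix on $\{1,3,5\}$. At $\eta=0$, this submatrix has the distinct real eigenvalues $0,\pm\sqrt{(q-9)/2}$. So $Z$ is diagonalizable over $\mathbb R$ for small $\eta$. By polar decomposition, $UZU^{-1}$ is symmetric for some $U\succ0$.

Suppose that the second system had a solution for this $U$. Multiplying (3.3) by $UZU^{-1}$ and taking the trace would give

$$\operatorname{tr}(ZhS)=\tfrac12\langle A_2,\Delta X\rangle+\tfrac12\langle A_1,\Delta S\rangle=0.$$

However,

$$\operatorname{tr}(ZhS)=-\eta\mu\big[(1+\sigma^2\delta)T\psi'(T)-(1-\delta)t\psi'(t)\big]<0,$$

because $T>\max\{t,1\}$. □

## 5 Sharpness of the lower bounds

In this section $\mathcal J$ is again an arbitrary Euclidean Jordan algebra.

### 5.1 The linear order is attained

We use the generalized logarithmic KF of [6], but with a growth exponent that increases with the rank:

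$$\psi(t)=\frac{t^{2k}-1}{2k}-\log t,\qquad k=10\sqrt r,\qquad\tau=r. \tag{5.1}$$

Put $\nu=\|v\|^2/r$ and $\gamma=1/(20r)$.

**Theorem 5.1.** *For every $\theta\in(0,1)$, the method (5.1) with step size $\alpha=\gamma\nu^{1-k}$ is robust. For every choice of scalings, it takes at most $40\,r\log\frac r{(1-\theta)\epsilon}$ inner iterations.*

*Proof.* Let $E=v^2/\nu-e$ and $D=\|E\|$. We show that

$$\nu\ge1,\qquad D\le\frac1{4k}$$

hold throughout. They hold initially and are preserved by updates of $\mu$. They imply $D\le1/40$, so the pair is regular by Lemma 3.1.

For $|y|\le1/(4k)$, both $(1+y)^k$ and $(1+y)^{k-1}$ lie in $[\frac34,\frac43]$. If $\nu^k\le4$, then every $\lambda_i(v)^{2k}$ lies in $[\frac34,\frac{16}3]$, which gives $\Psi(v)<r$. So $\nu^k>4$ at every inner iteration. The eigenvalues of

$$f=(e+E)^k-\nu^{-k}e$$

then lie in $[\frac12,\frac43]$.

Put $\hat v=v/\sqrt\nu$. Let $\hat g,\hat d,\hat d_x,\hat d_s$ denote $g,d,d_x,d_s$ multiplied by $\alpha/\sqrt\nu$. Then $\hat v\circ\hat g=\gamma f$, and the eigenvalues of $\hat v$ lie in $[1-D,1+D]$. By (3.2),

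$$\|\hat d\|\le\frac{4\gamma\sqrt r}{3(1-2D)}\le\frac32\gamma\sqrt r<1-D.$$

So the step is strictly feasible. By (3.1) and the orthogonality of $d_x$ and $d_s$,

$$(\hat v+\hat d_x)\circ(\hat v+\hat d_s)=e+E-\gamma f+R,$$

where

$$\operatorname{tr}R=0,\qquad\|R\|\le D\|\hat d\|+\tfrac12\|\hat d\|^2\le\tfrac3{20}\gamma kD+\tfrac9{160}\gamma.$$

Taking traces gives

$$1-\tfrac43\gamma\le\nu_+/\nu\le1-\tfrac12\gamma.$$

Since $\gamma k\le\frac12$, we get $\nu_+^k\ge4(1-\frac43\gamma k)>1$.

Up to a multiple of $e$, the element $E-\gamma f$ equals $E-\gamma((e+E)^k-e)$. By the mean value theorem, the latter has norm at most $(1-\frac34\gamma k)D$. Lemma 2.1(i), applied to the components orthogonal to $e$, yields

$$\frac{\nu_+}\nu D_+\le\Big(1-\frac35\gamma k\Big)D+\frac9{160}\gamma\le\frac1{4k}\Big(1-\frac38\gamma k\Big)\le\frac1{4k}\Big(1-\frac43\gamma\Big).$$

Hence $D_+\le1/(4k)$, and the induction is complete.

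The duality gap $r\mu\nu$ starts at $r$. Each inner iteration multiplies it by at most $1-1/(40r)$, and it never falls below $r\mu\ge(1-\theta)\epsilon$. The bound follows. □

### 5.2 Updates below the threshold

Fix $\theta<8/9$, so that $1<\beta<3$. Choose $\rho\in(0,\frac12]$ so small that, with $b=\beta(1+\rho)$,

$$\beta(1-\rho)\ge1,\qquad\kappa_0:=\frac{b+\rho}{1-\rho}<3.$$

Let $\varphi(y)=\operatorname{artanh}y-y$ and $y(t)=\operatorname{dist}(t,[1,b])/\rho$. On $\mathcal I=(1-\rho,b+\rho)$, define

$$\psi(t)=\psi_c(t)+\rho\sqrt r\,\varphi(y(t)),\qquad\tau=\rho^2/2. \tag{5.2}$$

Giving outlying eigenvalues an extra weight $\sqrt r$ is in the spirit of Ai and Zhang [1]. We have

$$\varphi'(y)=\frac{y^2}{1-y^2},\qquad\varphi''(y)=\frac{2y}{(1-y^2)^2}.$$

Thus $\psi$ is twice continuously differentiable and $\psi''\ge1$. It follows that

$$\tfrac12(t-1)^2\le\psi(t)\le\tfrac12\psi'(t)^2. \tag{5.3}$$

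Also $t\psi''+\psi'>0$, so $\psi\circ\exp$ is convex. For $t<1$, this uses $t\ge\rho$ and $\varphi''\ge\varphi'$.

We will see that the eigenvalues of $v$ never leave the compact set $\{\psi\le4r\}\subset\mathcal I$. Outside a neighborhood of this set, $\psi$ can therefore be modified to a finite KF on $(0,\infty)$ without changing the run.

Put $c_0=\sqrt{1-(\kappa_0-1)^2/4}$, and define the step size by

$$\zeta=\Big(\frac{\|g\|}{\|g\|+\sqrt r}\Big)^{1/2},\qquad\eta=\frac{c_0\rho\,\zeta(1-\zeta^2)}{21},\qquad\alpha=\frac\eta{\|d\|}. \tag{5.4}$$

**Theorem 5.2.** *For every $\theta<8/9$, the method (5.2), (5.4) is robust. For every choice of scalings, it takes $\mathcal O(\sqrt r\log\frac r\epsilon)$ inner iterations, with a constant depending only on $\theta$.*

*Proof.* If $\Psi(v)\le\tau$, then all eigenvalues of $v$ lie in $[1-\rho,1+\rho]$ by (5.3). After the update of $\mu$ they lie in $[1,b]$, so $\Psi(v)\le r\psi_c(3)\le4r$.

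Consider an inner iteration with eigenvalues in $\mathcal I$ and $\tau<\Psi(v)\le4r$. By Lemma 3.1, the pair is regular and $-\langle g,d\rangle\ge c_0\|g\|\|d\|$. By (5.3), $\|g\|\ge\sqrt{2\Psi(v)}>\rho$. In particular, $d\ne0$ by (3.1).

Each eigenvalue $t$ of $v$ satisfies

$$\sqrt r\,\varphi'(y(t))\le|\psi'(t)|\le\|g\|=\sqrt r\,\varphi'(\zeta),$$

so $y(t)\le\zeta$. The eigenvalues of $v+\alpha d_x$ and $v+\alpha d_s$ lie in $[\lambda_{\min}(v)-\eta,\lambda_{\max}(v)+\eta]$. On this interval, $y\le\zeta+\frac14\zeta(1-\zeta^2)$. Hence

$$y\le2\zeta,\qquad1-y^2\ge\tfrac12(1-\zeta^2).$$

The interval is therefore contained in $\mathcal I$, and the step is strictly feasible. On the same interval,

$$\psi''\le5+\frac{16\sqrt r\,\zeta}{\rho(1-\zeta^2)^2}=5+\frac{16\|g\|}{\rho\,\zeta(1-\zeta^2)}\le H:=\frac{21\|g\|}{\rho\,\zeta(1-\zeta^2)}.$$

Note that $\eta=c_0\|g\|/H$. Items (ii) and (iii) of Lemma 2.1 show that the eigenvalues of $v_+$ lie in $\mathcal I$, and that

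$$\Psi(v_+)-\Psi(v)\le-\frac{c_0}2\|g\|\eta+\frac H4\eta^2=-\frac{c_0^2\rho}{84}\sqrt r\,\zeta^3.$$

So our assumptions on $v$ persist until the inner loop ends, and the method is robust.

Since $\|g\|\ge\sqrt{\Psi(v)}$ and $\Psi(v)\le4r$, we have $\zeta^2\ge\sqrt{\Psi(v)}/(3\sqrt r)$. Therefore

$$\Psi(v_+)\le\Psi(v)-c_1r^{-1/4}\Psi(v)^{3/4},\qquad c_1=\frac{c_0^2\rho}{84\cdot3^{3/2}}.$$

By concavity of the fourth root, $\Psi^{1/4}$ decreases by at least $c_1r^{-1/4}/4$ in each inner iteration. It starts at a value of at most $(4r)^{1/4}$. So each outer iteration contains at most $4\sqrt{2r}/c_1$ inner iterations. There are at most $1+\theta^{-1}\log\frac r\epsilon$ outer iterations. □

## 6 Conclusions and remarks

Short-step methods for SDO keep their complexity under every Monteiro–Zhang scaling. For the kernel-based large-update scheme, this freedom has a limit. Within the class of Definition 2.2, robustness is compatible with $\mathcal O(\sqrt r\log\frac r\epsilon)$ iterations for each fixed $\theta<8/9$. For each fixed $\theta>8/9$, the best possible order for large $r$ and small $\epsilon$ is exactly $r\log\frac r\epsilon$, and no choice of KF lowers it.

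Several questions are not settled here.

- The optimal order at $\theta=8/9$ is unknown.
- For step sizes that may inspect the constraints, we proved $\Omega(r)$, without the factor $\log\frac r\epsilon$.
- For $\theta<8/9$, Theorem 4.5 does not decide whether the KF (1.1) with $p=\log r$ admits a robust method with a sublinear bound.
- Our hard problems are semidefinite. Products of second-order cones may have a different threshold.
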